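# Exponentially Small Convergence Exponents for Super-Resolution on the Two-Dimensional Unit Sphere

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately a real atomic measure on $\mathbb S^2$ is determined by its moments up to degree $N$, assuming only that it is the unique solution of the total variation minimization problem. Under this hypothesis F. Filbir, K. Schröder and A. Veselovska proved that grid discretizations converge. We bound the error by a measure-dependent constant times the noise level, or the filling distance of the grid, raised to the power $9^{-N}/(288N^3)$. The exponential decay of this exponent is unavoidable. For $N\ge20$ we construct a nonnegative, uniquely recovered measure with separation at least $1.4\pi/N$ whose stability exponent is at most $2^{-\lfloor N/4\rfloor}$. If $4$ divides $N$, the discretized problem on the equiangular grid with $4n^2$ nodes has, for all large $n$, a solution with error at least $c_N\,n^{-2^{1-N/4}}$.

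## 1 Introduction

Point sources on the sphere, such as directions of arrival in acoustics or compact objects on the sky, are often observed through finitely many spherical harmonic moments. A standard way to recover them is to minimize the total variation among all measures with these moments. In practice the moments are inexact and the minimization is carried out on a grid, so one needs to know how these two errors affect the result.

The variational approach is due to de Castro and Gamboa [7] and to Candès and Fernandez-Granda [6]. Bendory, Dekel and Feuer [3] brought it to the sphere. Filbir, Schröder and Veselovska [11] showed that separation $19.2\pi/N$ gives a dual certificate for $N\ge20$, while their two-point experiments suggest recovery from $1.33\pi/N$ on. Following Tang, Bhaskar and Recht [20], they also proved that the solutions on finer and finer grids converge whenever the target is the unique minimizer [11, Theorem 5.2.1]. That theorem gives no rate.

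The usual quantitative results rest on a certificate that drops quadratically away from the support, see [1, 10, 12, 13]. For nonnegative measures on the circle, uniqueness already provides such a certificate, so the error is of the order of the square root of the noise, whatever the degree. The known instabilities on the circle are exponents $1/(2p-1)$ for clusters of $p$ atoms [2], and condition numbers exponential in the degree [16].

Without a certificate, the natural tool is facial reduction [5]. For moment problems it is the construction of the core variety, which can need more than one step [4, 9]. For linear matrix inequalities, Sturm [18] showed that each step can halve the exponent. General bounds of Łojasiewicz type [15] deteriorate exponentially with the number of unknowns, which here is of order $N^2$.

In this work we determine the order of the best exponent that uniqueness alone guarantees on $\mathbb S^2$. For $N\ge20$, the best exponent $\alpha(N)$ with respect to the noise satisfies
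$$\frac{9^{-N}}{288N^3}\le\alpha(N)\le2^{-\lfloor N/4\rfloor}.$$
The lower bound also holds for the rate of convergence on grids. When $4$ divides $N$, the upper bound holds up to a factor $2$ for suitable solutions on the grids used in [11]. We do not determine the base of the exponential.

The example is nonnegative, has comparable weights, and has separation at least $1.4\pi/N$. Its constants are polynomial in $N$. As a consequence, any method that recovers all such measures with accuracy $cN^{-4}$ needs exponentially many correct digits of the moments. The construction realizes a chain of square roots of Sturm's type by Clark measures [8] on pairs of parallel circles. For the error bound, we show that the loss in each step of facial reduction is controlled by the degree of the curve removed in that step. This uses a positivity argument with the Euler–Jacobi formula in the tradition of Petrovsky and Khovanskii [14], adapted to multiple zeros.

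Section 2 collects the tools and states the problem. Section 3 contains the example and Section 4 the general error bound. Section 5 treats the discretization. Two technical lemmas are proved in the appendices.

## 2 Unit Sphere and the Recovery Problem

### 2.1 Polynomials on the Sphere

We write $r$ for the inclination, $\theta$ for the azimuth, and $\rho(\mathcal X)$ for the least geodesic distance between distinct points of a set $\mathcal X$. The space $\Pi_n$ consists of the real polynomials of degree at most $n$ on $\mathbb S^2$. A finite set is *independent* for $\Pi_n$ if all data on it can be interpolated from $\Pi_n$. Equivalently, no nonzero measure on it annihilates $\Pi_n$.

The bracket
$$\{P,B\}(x)=\langle\nabla P,\nabla B\times x\rangle$$
is the derivative of $P$ along the *flow of $B$*, given by $x'=\nabla B\times x$. It is antisymmetric and has degree at most $\deg P+\deg B-1$. A zero of $B$ is *singular* if $\nabla B\times x=0$ there, and *smooth* otherwise.

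We use the following standard facts.

**(F1)** The polynomials on $\mathbb S^2$ form a unique factorization domain [19], and the degree is additive. Let $G$ be a prime with infinitely many zeros on $\mathbb S^2$. Then $G$ divides every polynomial that vanishes at infinitely many of them, and it occurs in a nonnegative polynomial to an even power.

**(F2)** A squarefree polynomial $G$ of degree $m\ge1$ defines a reduced curve on the complex projective quadric. Let $\widetilde C$ be its normalization. Near any of its points, the real zero set of $G$ consists of that point and finitely many *branches*, the analytic arcs given by local parameters at real points of $\widetilde C$. By Bézout's theorem, a polynomial $P$ coprime to $G$ vanishes on a branch to order at most $2m\deg P$.

**(F3)** The conductor $\mathfrak c$ is an effective divisor on $\widetilde C$, supported exactly over the singular points, and the canonical bundle of $\widetilde C$ is $\mathcal O(m-2)(-\mathfrak c)$. Sections of $\mathcal O(n)$ on $\widetilde C$ that vanish on $\mathfrak c$ descend to the curve, see [17, Chapter IV]. Sections on the curve are restrictions of complex polynomials of degree at most $n$, since $H^1(\mathcal O(j))=0$ on the quadric for all $j$. For $n\ge m-1$ we have $H^1(\widetilde C,\mathcal O(n)(-\mathfrak c))=0$, so the singular zeros of $G$ are independent for $\Pi_n$.

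**(F4)** A polynomial map of degree $d$ on $\mathbb R^3$ has local Łojasiewicz exponent at most $d(6d-3)^2$ [15, Corollary 6]. Hence, if $g\in\Pi_{2N}$ has a nonempty zero set $Z$, then $|g|\ge c\,\operatorname{dist}(\cdot,Z)^{288N^3}$ on $\mathbb S^2$ for some $c>0$.

### 2.2 Super-Resolution and Its Discretization

Let $N\ge1$, and let $\mu^\star\ne0$ be a real measure with finite support $\mathcal X$. We measure the data error by
$$\|\mu\|_N=\sup\Big\{\int p\,d\mu:\ p\in\Pi_N,\ \|p\|_\infty\le1\Big\}.$$
The recovery error is the bounded Lipschitz distance $W(\mu,\nu)$, the supremum of $\int\varphi\,d(\mu-\nu)$ over all $1$-Lipschitz $\varphi$ with $|\varphi|\le1$. The recovery problem is
$$\min\|\mu\|_{\rm TV}\quad\text{subject to}\quad\|\mu-\mu^\star\|_N=0,\tag{RP}$$
over real measures on $\mathbb S^2$. Its discretization $(\mathrm{RP}_{\mathcal G})$ admits only measures on a finite set $\mathcal G$. The filling distance of $\mathcal G$ is $\max_x\operatorname{dist}(x,\mathcal G)$.

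We call $\mu$ an *$\varepsilon$-solution* if
$$\|\mu-\mu^\star\|_N\le\varepsilon,\qquad\|\mu\|_{\rm TV}\le\|\mu^\star\|_{\rm TV}+\varepsilon .$$
Let $\alpha(N)$ be the supremum of all $\alpha$ with the following property. Whenever $\mu^\star$ is the unique solution of (RP), there is $C=C(\mu^\star,N)$ such that all $\varepsilon$-solutions with $\varepsilon\le1$ satisfy $W(\mu,\mu^\star)\le C\varepsilon^\alpha$.

## 3 Measures on Coupled Circles

In this section we construct the example. In Sections 3.1 and 3.2 all constants, including those in $O(\cdot)$, are absolute. Afterwards they may depend on $N$ and $\mu^\star$.

### 3.1 Construction of the Measure

Let $N\ge20$, $K=\lfloor N/4\rfloor$ and $\delta=6\pi/(4N+1)$. For $k=0,\dots,K-1$ put
$$\psi_k=(K-k-\tfrac12)\delta,\quad z_k=\sin\psi_k,\quad s_k=\cos\psi_k,\quad d_k=N-2(K-1-k),$$
and let $a_k=\mathrm i\kappa_k$ with $\kappa_k=(-1)^k/10$. Then $\psi_k<3\pi/8$ and $d_k\ge N/2+2\ge12$. *Level $k$* is the pair of circles $C_k^\pm=\{x_3=\pm z_k\}$. We set
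$$w=x_1-\mathrm ix_2,\qquad p_l(\xi)=\prod_{i=l+1}^{K-1}(\xi-z_i^2),\qquad\Omega=\prod_{k=0}^{K-1}(x_3^2-z_k^2).$$
For a power series $v$ in a variable $\omega$, we write $v[j]$ for its coefficients and $\|v\|=\sum_j|v[j]|$.

Given a Blaschke product $u_k$ of degree $k$, define
$$V_k(\zeta)=\zeta^{d_0-2}u_k(\zeta^2),\qquad B_k=\zeta^2\,\frac{a_k+V_k}{1+\bar a_kV_k},\qquad\sigma_k=\sum_{B_k(\xi)=1}\frac{\delta_\xi}{|B_k'(\xi)|}.$$
Here $B_k$ is a Blaschke product of degree $d_k$, so $\sigma_k$ has $d_k$ atoms $\xi=\mathrm e^{\mathrm i\theta}$. We place $\sigma_k$ on $C_k^+$ with azimuth $\theta$, and on $C_k^-$ with azimuth $-\theta$. The sum over all levels is denoted by $\mu[u]$.

The measure $\mu^\star$ of this section is obtained from $u_k=\omega^k$. Its components are denoted by $\sigma_k^\star$. We write $\hat\sigma(m)=\int \mathrm e^{-\mathrm im\theta}d\sigma$ and
$$v_k=\frac{u_k-\omega^k}{(1-a_k\omega)^2}.$$

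**Lemma 3.1.1.** *Each $\sigma_k$ is a probability measure with the following properties.*

(a) *For $0\le m\le N$, the difference $\hat\sigma_k(m)-\hat\sigma_k^\star(m)$ equals $0.99\,v_k[j]$ if $m=d_j$, and is zero for all other $m$.*

(b) *The atoms are the solutions of $\Phi_k(\theta)+\chi_k(\theta)\in2\pi\mathbb Z$, where $\chi_k=\arg(u_k(\omega)/\omega^k)$ at $\omega=\mathrm e^{2\mathrm i\theta}$. The function $\Phi_k$ does not depend on $u_k$, and $|\Phi_k'-d_k|\le4/9$.*

(c) *If $|u_k'|\le2k$ on the unit circle, all weights lie in $[1/(3N),3/N]$.*

*Proof.* We drop the index $k$ from $a$, $B$ and $V$. Since $\xi B'(\xi)=|B'(\xi)|$ at the atoms, partial fractions give $1/(1-B)=\sum_{m\ge0}\hat\sigma_k(m)\zeta^m$. In particular $\hat\sigma_k(0)=1$. With $D=1-a\zeta^2$, a direct computation gives
$$\frac1{1-B}=\frac1D+\frac{(1-|a|^2)\,\zeta^2V}{D\,\big(D+(\bar a-\zeta^2)V\big)}.$$
Up to powers $\zeta^m$ with $m\ge2d_0-2>N$, the last term equals $0.99\,\zeta^{d_0}u_k(\zeta^2)/D^2$. This proves (a).

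On the unit circle, $B=1$ is equivalent to $\zeta^2V\bar D/D=1$. This gives (b), with $\Phi_k=d_k\theta-2\arg(1-a\mathrm e^{2\mathrm i\theta})$.

Finally, on the unit circle $|B'|=2+\gamma|V'|$ with $9/11\le\gamma\le11/9$, and $|V'|=d_0-2+2|u_k'|\in[N/2,3N/2]$. This gives (c). ∎

**Lemma 3.1.2.** *The measure $\mu^\star$ is the unique solution of (RP), and $\rho(\mathcal X)\ge1.42\pi/N$.*

*Proof.* A solution $\mu$ has the same mass as $\mu^\star$ and no larger norm, so $\mu\ge0$. Since $\Omega^2\in\Pi_N$, it is carried by the circles.

Suppose that $\mu=\mu^\star$ on the levels below $l$, and write $d=d_l$. Let $\sigma'$ be the part of $\mu$ on $C_l^+$, and $\sigma''$ the reflection of its part on $C_l^-$. The polynomials $w^mp_l(x_3^2)$ for $m\le d$, and $x_3w^mp_l(x_3^2)$ for $m<d$, have degree at most $N$ and vanish on the levels above $l$. Integrating them gives
$$\hat\sigma'(m)=\hat\sigma''(m)=\hat\sigma_l^\star(m)\quad(0\le m<d),\qquad\operatorname{Re}\big(\hat\sigma'(d)+\hat\sigma''(d)\big)=2\operatorname{Re}\hat\sigma_l^\star(d).$$
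The atoms of $\sigma_l^\star$ are the zeros of $P=1-a_l\zeta^2+\bar a_l\zeta^{d-2}-\zeta^d$. The highest term of $|P(\mathrm e^{\mathrm i\theta})|^2$ is $-2\cos d\theta$, so $\int|P|^2d(\sigma'+\sigma'')=0$. Thus $\sigma'$ and $\sigma''$ live on these $d$ atoms, and their first $d$ moments force $\sigma'=\sigma''=\sigma_l^\star$. Induction on $l$ proves uniqueness.

Different circles are at least $\delta\ge1.48\pi/N$ apart. For points on one circle we use $s_k\ge3d_k/(4N)$. With $i=K-1-k$, this follows from
$$\cos\big((i+\tfrac12)\tfrac{3\pi}{2N}\big)\ge\tfrac34\big(1-\tfrac{2i}N\big),\qquad0\le i\le\tfrac N4-1 .$$
By concavity it suffices to check the endpoints. The case $i=0$ is clear, and at the other one $\cos(\frac{3\pi}8-\frac{3\pi}{4N})\ge0.38+\frac{1.6}N$. By Lemma 3.1.1(b) and $d_k\ge12$, two atoms on one circle are therefore at distance at least
$$2s_k\sin\frac\pi{d_k+4/9}\ge0.95\cdot\frac{2\pi s_k}{d_k}\ge\frac{1.42\pi}N.\qquad∎$$

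### 3.2 Solution of the Moment Equations

We now look for other $u_k$ that give almost the same moments. The complexified space $\Pi_N$ is spanned by the $w^mx_3^i$ with $m+i\le N$ and their conjugates. By Lemma 3.1.1(a), only the frequencies $m=d_j$ matter. For such $m$ we use the basis appearing on the left of
$$\begin{aligned}\int w^mp_l(x_3^2)\,d(\mu[u]-\mu^\star)&=1.98\sum_{k\le l}s_k^mp_l(z_k^2)\operatorname{Re}v_k[j],&&l\ge j,\\ \int x_3w^mp_l(x_3^2)\,d(\mu[u]-\mu^\star)&=1.98\,\mathrm i\sum_{k\le l}z_ks_k^mp_l(z_k^2)\operatorname{Im}v_k[j],&&l>j.\end{aligned}\tag{3.1}$$
Put
$$\beta_{kl}(j)=\Big(\frac{s_k}{s_l}\Big)^{d_j}\frac{p_l(z_k^2)}{p_l(z_l^2)},\qquad\beta'_{kl}(j)=\frac{z_k}{z_l}\,\beta_{kl}(j).$$
The integrals with index $l$ vanish exactly when
$$\begin{aligned}\operatorname{Re}v_l[j]&=-\sum_{k<l}\beta_{kl}(j)\operatorname{Re}v_k[j],&&j\le l,\\ \operatorname{Im}v_l[j]&=-\sum_{k<l}\beta'_{kl}(j)\operatorname{Im}v_k[j],&&j<l.\end{aligned}\tag{3.2}$$
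These equations leave $\operatorname{Im}v_l[l]$ free. We will make it as large as the square root of the perturbation on the previous level.

**Lemma 3.2.1.** *For $k<l$ we have $0<\beta_{kl}(j)\le\beta'_{kl}(j)\le N^{l-k}$, and $\beta_{l-1,l}(j)\ge\mathrm e^{-12}$.*

*Proof.* Let $e=l-k$ and $n=2(K-1-l)$. The identity $z_k^2-z_i^2=\sin(\psi_k-\psi_i)\sin(\psi_k+\psi_i)$ gives $p_l(z_k^2)=\prod_{i=e+1}^{e+n}\sin i\delta$. Therefore
$$1\le\frac{p_l(z_k^2)}{p_l(z_l^2)}=\prod_{i=1}^e\frac{\sin(n+i)\delta}{\sin i\delta}\le(\sin\delta)^{-e}\le(N/3)^e.$$
Moreover $s_k\le s_l$ and $1\le z_k/z_l\le2e+1\le3^e$. Finally, $(s_{l-1}/s_l)^N\ge\exp(-N\delta\tan\frac{3\pi}8)\ge\mathrm e^{-12}$. ∎

**Lemma 3.2.2.** *Let $l\ge1$ and $0<s\le10^{-4}$, and let $b$ be a polynomial of degree less than $l$ with $\|b\|\le20s$. There are a real number $\tau$ of prescribed sign, with $s\le\tau^2\le4s$, and a Blaschke product $u$ of degree $l$ such that*
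$$u[j]=b[j]\ \ (j<l),\qquad\operatorname{Re}u[l]=1-s,\qquad\|u-(1+\mathrm i\tau)\omega^l\|\le101\tau^2,$$
*and $|u'|\le2l$ on the unit circle.*

The proof is given in Appendix A.

**Lemma 3.2.3.** *Let $A=10\mathrm e^{12}$. There is $c_0>0$ such that for $0<t\le c_0N^{-3}$ there are real numbers $\tau_k$ and Blaschke products $u_k$ of degree $k$ with the following properties. We have $\tau_0=-t^{2^{K-1}}$ and $u_0=\mathrm e^{\mathrm i\tau_0}$. The equations (3.2) hold for all $l\ge1$. Moreover $|u_k'|\le2k$ on the unit circle, and*
$$\|u_k-(1+\mathrm i\tau_k)\omega^k\|\le101\tau_k^2,\qquad A^{-1}t^{2^{K-1-k}}\le|\tau_k|\le2N\,t^{2^{K-1-k}}.\tag{3.3}$$

*Proof.* We argue by induction, and maintain in addition $\kappa_k\tau_k<0$ and $|\tau_{k-1}|\le A\tau_k^2$. Suppose that the levels below $l$ are constructed, and write $\tau=\tau_{l-1}$.

We have $|\tau_k|\le2c_0N^{-2}$. For small $c_0$, this gives $\|v_k\|\le2|\tau_k|$ and $N|\tau_{k-1}|\le|\tau_k|/2$. Hence
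$$\sum_{k\le l-2}N^{l-k}\|v_k\|\le4AN^2\tau^2.$$
Furthermore, $v_{l-1}=\mathrm i\tau\omega^{l-1}(1+2\mathrm i\kappa_{l-1}\omega+\cdots)+O(\tau^2)$ in norm.

Let $\tilde v$ be the polynomial of degree at most $l$, with $\tilde v[l]$ real, whose coefficients are prescribed by the right sides of (3.2). Put $\beta=\beta_{l-1,l}(l)$ and $\beta'=\beta'_{l-1,l}(l-1)$. Then $\mathrm e^{-12}\le\beta\le\beta'\le N$, and Lemma 3.2.1 gives
$$\tilde v=-\mathrm i\beta'\tau\,\omega^{l-1}+2\kappa_{l-1}\beta\tau\,\omega^l+O(N^2\tau^2).$$
Let $b$ be the part of $(1-a_l\omega)^2\tilde v$ of degree less than $l$, and let $-s$ be the real part of its coefficient of $\omega^l$. Multiplication by $(1-a_l\omega)^2$ is triangular with unit diagonal. So (3.2) is equivalent to $u_l[j]=b[j]$ for $j<l$, together with $\operatorname{Re}u_l[l]=1-s$.

Since $\kappa_l=-\kappa_{l-1}$ and $\kappa_{l-1}\tau<0$, we find
$$s=-2\kappa_{l-1}\beta\tau+2\kappa_l\beta'\tau+O(N^2\tau^2)=\tfrac15(\beta+\beta')|\tau|+O(N^2\tau^2),$$
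and $\|b\|=\beta'|\tau|+O(N^2\tau^2)$. For small $c_0$ it follows that
$$\tfrac1{10}\beta'|\tau|\le s\le\tfrac12\beta'|\tau|\le10^{-4},\qquad\|b\|\le20s .$$
Lemma 3.2.2 now yields $u_l$ and $\tau_l$, where we choose $\kappa_l\tau_l<0$. We get $|\tau|/A\le\tau_l^2\le2N|\tau|$, which gives (3.3) for $k=l$. ∎

We write $\mu_t=\mu[u]$ for these products, and $\mu_0=\mu^\star$.

**Theorem 3.2.1.** *There are absolute constants $c_0,c,C>0$ such that the following holds for $N\ge20$, $K=\lfloor N/4\rfloor$ and $0\le t\le c_0N^{-3}$. The nonnegative measures $\mu_t$ have the same mass and the same number of atoms. Their weights lie in $[1/(3N),3/N]$, and their separation is at least $1.4\pi/N$. The measure $\mu^\star=\mu_0$ is the unique solution of (RP), and*
$$\|\mu_t-\mu^\star\|_N\le(3t)^{2^K},\qquad W(\mu_t,\mu^\star)\ge\int\min\{1,\operatorname{dist}(\cdot,\mathcal X)\}\,d\mu_t\ge\frac{ct}N .$$
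*More precisely, in passing from $\mu^\star$ to $\mu_t$, every atom on level $k$ moves along its circle by a distance between $cN^{-1}t^{2^{K-1-k}}$ and $Ct^{2^{K-1-k}}$.*

*Proof.* By (3.3), $\chi_k=\tau_k+O(\tau_k^2)$. By Lemma 3.1.1(b) and the intermediate value theorem, every atom of $\sigma_k^\star$ has an atom of $\sigma_k$ at an angular distance comparable to $|\tau_k|/N$. This accounts for all $d_k$ atoms and gives the stated displacements. The separation follows from Lemma 3.1.2. The lower bound for $W$ follows because level $K-1$ has mass $2$.

It remains to bound the data error. The only nonzero integral in (3.1) is the first one with $l=j=0$. Its value is $\eta=1.98\,s_0^{d_0}p_0(z_0^2)(\cos\tau_0-1)$. Consider the measure with density
$$\frac{\eta\,s_k^{-d_0}}{\prod_{i\ne k}(z_k^2-z_i^2)}\,\cos(d_0\theta)\,\frac{d\theta}{2\pi}$$
on each $C_k^\pm$. It integrates $w^{d_0}p(x_3^2)$ to $\eta$ times the divided difference of $p$ at $z_0^2,\dots,z_{K-1}^2$. It annihilates all other frequencies and all functions odd in $x_3$. So it has the same moments as $\mu_t-\mu^\star$.

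Since $|\eta|\le s_k^{d_0}\tau_0^2$ and $|z_k^2-z_i^2|\ge N^{-2}$, its total variation is at most $N^{2K}t^{2^K}$. Finally, $N^{2K}\le(4K+3)^{2K}\le3^{2^K}$ for $K\ge5$. ∎

We may assume $c_0\le1/3$. For $t=c_0N^{-3}$, the two measures are at distance at least a constant times $N^{-4}$, while their data differ by at most $N^{-3\cdot2^K}$. At this noise level no method can tell them apart, even if it knows the number of atoms, the separation and the signs.

### 3.3 Absence of a Dual Certificate

The next lemma will also be the key to the discretized problem.

**Lemma 3.3.1.** *Let $h\to0$ along a sequence, and let $g_h\to g$ in $\Pi_N$, where $g\ge0$ on the circles. Suppose that*
$$|g_h|+|\partial_rg_h|=O(h^{1/2})\quad\text{on }\operatorname{supp}\mu_t\quad\text{for }t^{2^K}\in\{0,h^2,h^{7/4},h^{3/2}\}.$$
*Then $\Omega^2$ divides $g$.*

*Proof.* Fix an atom of $\mu^\star$ on a level $k\ge3$. By Theorem 3.2.1, its four positions converge to it and are at least $ch^{1/8}$ apart. The divided differences in $\theta$ of $g_h$ and $\partial_rg_h$ up to order three are thus $O(h^{1/8})$.

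On $C_k^\pm$, the functions $g$ and $\partial_rg$ are therefore trigonometric polynomials of degree at most $N$ with $d_k>N/2$ zeros of order four. They vanish identically. Hence $g=q\prod_{k\ge3}(x_3^2-z_k^2)^2$ with $\deg q\le12+\nu$, where $\nu=N-4K\le3$.

At the atoms on levels $2,1,0$, the polynomial $q$ vanishes with its gradient. For $\partial_\theta q$ this uses $g\ge0$. We have $d_k\ge12+2k+\nu$. Counting double zeros, we can divide $q$ by $x_3^2-z_k^2$ for $k=2,1,0$ in turn.

The quotient has degree at most $6+\nu$ and still vanishes at these atoms. Since $d_k>2(2+2k+\nu)$ for $k=2,1,0$, the three divisions can be repeated. ∎

**Corollary 3.3.1.** *If $q\in\Pi_N$ satisfies $q\le1$ on $\mathbb S^2$ and $q=1$ on $\mathcal X$, then $q=1$ on all the circles. In particular, $\mu^\star$ has no dual certificate in the sense of [11].*

*Proof.* Put $g=1-q\ge0$. For $t^{2^K}\le h^{3/2}$ we have $\int g\,d\mu_t=O(h^{3/2})$, so $g=O(h^{3/2})$ on $\operatorname{supp}\mu_t$. Since $|\nabla g|\le C\sqrt g$, Lemma 3.3.1 applies with $g_h=g$. ∎

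## 4 Error Bound on the Sphere

In this section $\mu^\star$ is any finitely supported real measure that is the unique solution of (RP).

### 4.1 A Chain of Certificates

By the Hahn–Banach theorem, there is $f\in\Pi_N$ with $|f|\le1$ that equals the sign of $\mu^\star$ on $\mathcal X$. Put $Z_1=\{f^2=1\}$.

The set $\mathcal X$ is independent for $\Pi_N$. Indeed, a measure on $\mathcal X$ that annihilates $\Pi_N$ annihilates $f$. Adding a small multiple of it to $\mu^\star$ changes neither the moments nor the norm.

**Lemma 4.1.1.** *If $\mathcal X\subsetneq Z\subset Z_1$, there is $g\in f\,\Pi_N$ that is nonnegative on $Z$, zero on $\mathcal X$, and not identically zero on $Z$.*

*Proof.* Otherwise the moments of $\mu^\star$ lie in the relative interior of the cone generated by the moments of $f(x)\delta_x$, $x\in Z$. They are then the moments of a measure $f\nu$, where $\nu\ge0$ lives on $Z$ and has an atom outside $\mathcal X$. Its norm is $\int f\,d(f\nu)=\|\mu^\star\|_{\rm TV}$, which contradicts uniqueness. ∎

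If $f$ is constant, we apply the lemma to $Z=\mathbb S^2$ and replace $f$ by $f\cdot(1-g/\|g\|_\infty)$. So we may assume that $f$ is not constant.

As long as $Z_k\ne\mathcal X$, choose $g_k$ in the relative interior of the cone
$$\mathcal K_k=\{g\in f\,\Pi_N:\ g\ge0\text{ on }Z_k,\ g=0\text{ on }\mathcal X\},$$
and put $Z_{k+1}=Z_k\cap\{g_k=0\}$. By Lemma 4.1.1, the dimension of $\Pi_N|_{Z_k}$ drops at each step. Hence $Z_L=\mathcal X$ for some $L\ge1$.

Let $F_k$ be the product of the primes whose zero sets are infinite and contained in $Z_k$. By (F1), the set $E_k=Z_k\setminus\{F_k=0\}$ is finite. Also $F_1^2$ divides $1-f^2$, so $\deg F_1\le N$ and $f$ is coprime to $F_1$. We write
$$G_k=F_k/F_{k+1},\qquad m_k=\deg G_k,\qquad n_k=N-\deg F_k .$$
Then $\sum_km_k\le N$, and
$$g_k=fF_{k+1}q_k,\qquad\text{with } q_k\in\Pi_{n_{k+1}}\text{ coprime to }G_k .$$

Our aim is to bound the orders of the zeros of $q_k$ in terms of $m_k$ alone. We first show that the isolated points in $E_k$ put no constraint on the curves.

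**Lemma 4.1.2.** *Let $B$ be squarefree, with $\deg B\le n+1$ and $\deg A+\deg B\le2n+2$. Let $E$ be a finite set of common zeros of $A$ and $B$. Suppose that, along the flow $x(\tau)$ of $B$ from any smooth zero in $E$, the value $A(x(\tau))$ has the sign of $\tau$ for small $\tau\ne0$. Then $E$ is independent for $\Pi_n$.*

The proof is given in Appendix B.

**Lemma 4.1.3.** *Each $E_k$ is independent for $\Pi_{n_k}$.*

*Proof.* We begin with $k=1$, and assume $E_1\neq\emptyset$. The points of $E_1$ are strict local extrema of $f$. Rotate the coordinates so that $x_3\ne0$ on $E_1$. Since $F_1^2$ divides $1-f^2$, the polynomial $F_1$ divides every bracket $\{f,P\}$. So we can write
$$A=x_3\{f,x_1\}/F_1,\qquad\{f,x_2\}=F_1BQ^2,$$
with $B$ squarefree. Then $\deg A\le n_1+1$, $\deg B\le n_1$, and $A=0$ on $E_1$.

Let $p\in E_1$. Put $\epsilon=1$ if $p$ is a minimum and $\epsilon=-1$ if it is a maximum. On every circle $x_2=\text{const}$ close to $p$, the function $\epsilon f$ has a strict local minimum close to $p$. There $\epsilon F_1B$ changes from negative to positive along the flow of $x_2$. Hence $B=0$ and $\epsilon F_1\{B,x_2\}\ge0$ at these points. In particular $B(p)=0$.

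Suppose that $p$ is a smooth zero of $B$. These points then lie on the flow line $x(\tau)$ of $B$ through $p$, and they cover all values of $x_2$ near $x_2(p)$. So the analytic function $x_2(\tau)$ is strictly monotone near $0$. Its derivative $-\{B,x_2\}$ has the sign of $-\epsilon F_1$ for $\tau\ne0$.

On the flow line $\{f,x_2\}=0$, so $df=\gamma\,dx_2$ for some function $\gamma$. As $df/d\tau$ has the sign of $\epsilon\tau$, the function $\gamma$ has the sign of $-F_1\tau$. Since $\{x_2,x_1\}=-x_3$, we get $A=-\gamma x_3^2/F_1$, which has the sign of $\tau$. Thus Lemma 4.1.2 applies.

We now pass from $k$ to $k+1$. The points of $E_{k+1}$ with $G_k\ne0$ lie in $E_k$. Values there can be adjusted by elements of $G_k\Pi_{n_k}\subset\Pi_{n_{k+1}}$. So it suffices to show that $E=E_{k+1}\cap\{G_k=0\}$ is independent for $\Pi_{n_{k+1}}$.

Write $1-f^2=H^2R$. Here $H=\prod G^{e_G}$ runs over the primes $G$ dividing $F_k$, with $e_G\ge1$, and $R\ge0$ is coprime to $F_k$. Put
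$$B=G_k,\qquad A=-\{q_k,f\}F_k/H^2 .$$
Differentiating $1-f^2=H^2R$ gives
$$fA=R\sum_Ge_G\{q_k,G\}\frac{F_k}G+\frac12F_k\{q_k,R\}.$$
Since $f$ is coprime to $H$, it follows that $A$ is a polynomial. Its degree is less than $n_{k+1}+n_k$, so the degree conditions of Lemma 4.1.2 hold with $n=n_{k+1}$.

At a singular zero of $G_k$, every term on the right vanishes. Along the flow line from a smooth zero $p\in E$, we have $f=\pm1$ and
$$A=e_G\,R\cdot fF_{k+1}\frac{dq_k}{d\tau},$$
where $G$ is the prime through $p$. Here $R>0$ for small $\tau\ne0$, and $fF_{k+1}$ has constant sign. The function $fF_{k+1}q_k$ is nonnegative, with an isolated zero at $\tau=0$. Hence $A$ has the sign of $\tau$, and Lemma 4.1.2 applies again. ∎

**Lemma 4.1.4.** *On every branch of $G_k$, the polynomial $q_k$ vanishes to order at most $2m_k^2$.*

*Proof.* Write $m=m_k$. Suppose that $q_k$ has order $e>2m^2$ at a real point $\gamma$ of the normalization of $G_k$. Let $\Gamma$ be the component containing $\gamma$, and let $\mathfrak g$ be its genus. Write $\mathfrak c|_\Gamma=c_\gamma\gamma+\mathfrak c'$, with $\mathfrak c'$ not containing $\gamma$. By (F3),
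$$2\mathfrak g-2+c_\gamma+\deg\mathfrak c'=2b(m-2)$$
for some $1\le b\le m$.

Let $j$ be the even one of the numbers $2\mathfrak g+\deg\mathfrak c'+1$ and $2\mathfrak g+\deg\mathfrak c'+2$. Then
$$j+c_\gamma\le2b(m-2)+4\le2m^2<e .$$
By the Riemann–Roch theorem, there is a real rational function $\varphi$ on $\Gamma$ that vanishes on $\mathfrak c'$ and whose only pole is one of exact order $j$ at $\gamma$. Choose its sign so that $\varphi\to+\infty$ at $\gamma$. Then $\varphi$ is bounded below on the real points of $\Gamma$.

The section equal to $\varphi q_k$ on $\Gamma$, and to zero on the other components, vanishes on $\mathfrak c$ and at $\gamma$. By (F3), it is the restriction of some $q'\in\Pi_{n_{k+1}}$. Put $g'=fF_{k+1}q'$. At each point of $\{F_k=0\}$, the value of $g'$ is either $0$ or $\varphi g_k$. By Lemma 4.1.3, we can add an element of $fF_k\Pi_{n_k}$ so that also $g'=0$ on $E_k$.

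It follows that $g_k+sg'\in\mathcal K_k$ for small $s>0$. Since $g_k$ is a relative interior point, also $g_k-sg'\in\mathcal K_k$ for small $s>0$. But on the branch this function equals $g_k(1-s\varphi)$, which is negative near $\gamma$. This is a contradiction. ∎

### 4.2 Bounds for the Recovery Error

We end the chain with $g_L=-\operatorname{dist}(\cdot,\mathcal X)$, $G_L=F_{L+1}=1$ and $m_L=0$. Put $S_{kl}=m_k+\dots+m_l$.

**Lemma 4.2.1.** *For $1\le l\le L$, the negative part of $g_l$ satisfies*
$$(g_l)_-\le C\sum_{k<l}|g_k|^{3^{-S_{kl}}}\qquad\text{on }Z_1 .$$

*Proof.* By compactness, it suffices to argue near a point $p\in Z_1$. If $p\notin Z_l$, then $g_k(p)>0$ for some $k<l$, and the claim is clear. It is also clear if $g_l(p)>0$.

In the remaining case $g_l(p)=0$. Near $p$, the set $Z_1$ consists of $p$ and finitely many branches, each belonging to one $G_k$. If $k\ge l$, the branch lies in $Z_l$, where $g_l\ge0$.

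If $k<l$, then $g_l$ vanishes on the branch to order at least $o=\max\{1,\operatorname{ord}F_{l+1}\}$. By Lemma 4.1.4 and (F2),
$$\operatorname{ord}g_k=\operatorname{ord}q_k+\operatorname{ord}(G_{k+1}\cdots G_l)+\operatorname{ord}F_{l+1}\le2m_kS_{kl}+o\le(2S_{kl}^2+1)\,o\le3^{S_{kl}}o .\qquad∎$$

**Theorem 4.2.1.** *Let the finitely supported real measure $\mu^\star$ be the unique solution of (RP). There is $C=C(\mu^\star,N)$ such that every $\varepsilon$-solution with $\varepsilon\le1$ satisfies*
$$W(\mu,\mu^\star)\le C\varepsilon^{\alpha},\qquad\alpha=\frac{9^{-N}}{288N^3}.$$

*Proof.* Write $\mu=u|\mu|$ with $u=\pm1$. Then $\int(1-uf)\,d|\mu|\le2\varepsilon$. Hence
$$\big\|\mu-f|\mu|\big\|_{\rm TV}\le2\varepsilon,\qquad\int(1-f^2)\,d|\mu|\le4\varepsilon .$$
Put $\varepsilon_1=\varepsilon^{1/(288N^3)}$. By (F4) and Hölder's inequality, $\int\operatorname{dist}(\cdot,Z_1)\,d|\mu|\le C\varepsilon_1$. Moving $|\mu|$ to nearest points of $Z_1$ gives a measure $\nu\ge0$ on $Z_1$, of bounded mass, with $W(\mu,f\nu)\le C\varepsilon_1$.

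For $l<L$, the function $g_l$ lies in $f\,\Pi_N$ and vanishes on $\mathcal X$. So $|\int g_l\,d\nu|\le C\varepsilon_1$. We have $|g_l|=g_l+2(g_l)_-$ and $|g_L|=(g_L)_-$. By Lemma 4.2.1 and Hölder's inequality, the numbers $J_l=\int|g_l|\,d\nu$ therefore satisfy
$$J_l\le C\varepsilon_1+C\sum_{k<l}J_k^{\,3^{-S_{kl}}},\qquad1\le l\le L .$$
Put $T_l=2(m_1+\dots+m_{l-1})+m_l$. Since $T_k+S_{kl}\le T_l$ for $k<l$, induction gives $J_l\le C\varepsilon_1^{3^{-T_l}}$. As $T_L\le2N$, we obtain $\int\operatorname{dist}(\cdot,\mathcal X)\,d\nu\le C\varepsilon^\alpha$.

Moving $f\nu$ to nearest points of $\mathcal X$ gives a measure $\mu'$ on $\mathcal X$ with $W(\mu,\mu')\le C\varepsilon^\alpha$. Then $\|\mu'-\mu^\star\|_N\le C\varepsilon^\alpha$. Since $\mathcal X$ is independent for $\Pi_N$, also $W(\mu',\mu^\star)\le C\varepsilon^\alpha$. ∎

The measure $\mu_t$ of Theorem 3.2.1 is a $(3t)^{2^K}$-solution. Combining the two theorems gives the order of the optimal exponent.

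**Corollary 4.2.1.** *For $N\ge20$,*
$$\frac{9^{-N}}{288N^3}\le\alpha(N)\le2^{-\lfloor N/4\rfloor}.$$

## 5 Discretization

### 5.1 Rate of Convergence

We first make [11, Theorem 5.2.1] quantitative.

**Theorem 5.1.1.** *Let the finitely supported real measure $\mu^\star$ be the unique solution of (RP). There are $C,h_0>0$, depending on $\mu^\star$ and $N$, with the following property. If $\mathcal G$ has filling distance $h\le h_0$, then $(\mathrm{RP}_{\mathcal G})$ is feasible, and every solution $\mu$ satisfies*
$$W(\mu,\mu^\star)\le C\,h^{9^{-N}/(288N^3)}.$$

*Proof.* Moving the atoms of $\mu^\star$ to nearest nodes changes the moments by $O(h)$. Fix a unisolvent set for $\Pi_N$. For small $h$, the nodes nearest to it are unisolvent with uniformly bounded inverse. So the moments can be restored by a measure on $\mathcal G$ of norm $O(h)$. Every solution is thus an $O(h)$-solution, and Theorem 4.2.1 applies. ∎

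### 5.2 Slow Convergence on the Equiangular Grid

The grid $\mathcal G_n$ used in [11] consists of the $4n^2$ points
$$r=\frac{\pi(2j+1)}{4n},\qquad\theta=\frac{\pi k}n,\qquad0\le j,k<2n .$$

**Theorem 5.2.1.** *Let $N\ge20$ be divisible by $4$, and let $\mu^\star$ be the measure of Section 3. There is $c=c(N)>0$ such that, for all large $n$, the problem $(\mathrm{RP}_{\mathcal G_n})$ has a solution $\mu_n$ with*
$$W(\mu_n,\mu^\star)\ge c\,n^{-2^{1-N/4}}.$$
*It can be chosen so that it is the only solution on a subgrid of $\mathcal G_n$ with filling distance $O(1/n)$.*

*Proof.* Put $h=1/n$. The latitudes of the rows of the grid are odd multiples of $\pi/(4n)$. Those of the circles $C_k^\pm$ are multiples of $\pi/(4N+1)$. By parity, every circle is at distance at least $\pi/(4n(4N+1))$ from every row.

Each of the $N/2$ circles therefore lies strictly between two adjacent rows. Let $R_n$ be the set of nodes on these $N$ rows. Let $\Omega_n\in\Pi_N$ be the monic polynomial in $x_3$ that vanishes on them. Then $\Omega_n\to\Omega^2$, we have $\Omega_n\ge0$ on $\mathcal G_n$, and $-Ch^2\le\Omega_n<0$ on the circles.

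*Step 1: a family of solutions.* Let the node $x_0$ maximize $\Omega_n$ on $\mathcal G_n$, and put
$$b=-\frac1{\Omega_n(x_0)}\int\Omega_n\,d\mu^\star,\qquad0<b\le Ch^2 .$$
Integrating $\Omega_n$ shows that a feasible measure has negative part of mass at least $b$. Its norm is therefore at least $\|\mu^\star\|_{\rm TV}+2b$. Equality holds exactly when the positive part lives on $R_n$ and the negative part lives on the maximizers of $\Omega_n$. In particular, every feasible measure $\lambda-b\delta_{x_0}$ with $\lambda\ge0$ on $R_n$ is a solution.

*Step 2: the moments attained on $R_n$.* We claim the following for large $n$. If a measure $y$ satisfies $\int\Omega_n\,dy=0$ and $\|y-\mu^\star\|_N\le h^{3/2}$, then it has the moments of a nonnegative measure on $R_n$.

Suppose that this fails for infinitely many $n$. By Farkas' lemma, there are $g_h\in\Pi_N$ with $g_h\ge0$ on $R_n$ and $\int g_h\,dy<0$. After subtracting a multiple of $\Omega_n$ and scaling, we may assume that $g_h$ is orthogonal to $\Omega_n$ in $L^2(\mathbb S^2)$ and that $\|g_h\|_\infty=1$. Pass to a subsequence with $g_h\to g$.

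Linear interpolation in $\theta$ gives $g_h\ge-Ch^2$ on the full rows. Each circle has such a row on either side, at a distance comparable to $h$. Taylor's formula in $r$ then gives
$$g_h+Ch^2\ge ch\,|\partial_rg_h|\qquad\text{on the circles.}\tag{5.1}$$
For $t^{2^K}\le h^{3/2}$, Theorem 3.2.1 gives $\int g_h\,d\mu_t\le Ch^{3/2}$. The weights of $\mu_t$ are bounded below. So (5.1) yields $g_h=O(h^{3/2})$ and $\partial_rg_h=O(h^{1/2})$ on $\operatorname{supp}\mu_t$. It also yields $g\ge0$ on the circles.

By Lemma 3.3.1 and $\deg\Omega^2=N$, the limit $g$ is a constant multiple of $\Omega^2$. But $g$ is nonzero and orthogonal to $\Omega^2$. This proves the claim.

*Step 3: a distant solution.* Choose $t$ with $t^{2^K}=h^2$. Distribute each atom of $\mu_t$ over the four surrounding nodes by bilinear interpolation in $(r,\theta)$. This gives $\lambda_1\ge0$ on $R_n$ with
$$\|\lambda_1-\mu^\star\|_N=O(h^2),\qquad W(\lambda_1,\mu_t)=O(h).$$
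Step 2 applies to $y=2(\mu^\star+b\delta_{x_0})-\lambda_1$, and gives $\lambda_2\ge0$ on $R_n$ with the moments of $y$. With $\lambda=(\lambda_1+\lambda_2)/2$, the measure $\lambda-b\delta_{x_0}$ is feasible, and hence a solution. For $\varphi=\min\{1,\operatorname{dist}(\cdot,\mathcal X)\}$, Theorem 3.2.1 gives
$$\int\varphi\,d(\lambda-b\delta_{x_0}-\mu^\star)\ge\frac12\int\varphi\,d\mu_t-O(h)\ge c\,h^{2^{1-K}}.\tag{5.2}$$

*Step 4: uniqueness on a subgrid.* The measures $\lambda\ge0$ on $R_n$ for which $\lambda-b\delta_{x_0}$ is feasible form a polytope. Replace $\lambda$ by a vertex that maximizes $\int\varphi\,d\lambda$, and put $\mu_n=\lambda-b\delta_{x_0}$. Then (5.2) still holds, and $\operatorname{supp}\lambda$ is independent for $\Pi_N$.

Delete the nodes of $R_n\setminus\operatorname{supp}\lambda$ and the maximizers of $\Omega_n$ other than $x_0$. They lie on at most $2N$ rows, so the filling distance remains $O(1/n)$. By the equality case in Step 1, $\mu_n$ is the only solution on the remaining grid. ∎

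## A Proof of Lemma 3.2.2

Let $p$ be a polynomial of degree less than $l$ with $\|p\|\le40s$, and let $y\in[s/2,3s/2]$. Let $\tau\in(-\pi,\pi)$ be the number of the prescribed sign with $1-\cos\tau=y$. Then $s\le\tau^2\le4s$. Put
$$p^\#(\omega)=\omega^l\,\overline{p(1/\bar\omega)},\qquad u=\frac{p+\mathrm e^{\mathrm i\tau}\omega^l}{1+\mathrm e^{\mathrm i\tau}p^\#}.$$
The denominator $D$ has no zeros in the closed disc, and $u=\mathrm e^{\mathrm i\tau}\omega^l\bar D/D$ on the circle. So $u$ is a Blaschke product of degree $l$, and $|u'|\le l+2l\|p\|/(1-\|p\|)\le2l$ on the circle.

From
$$u-\mathrm e^{\mathrm i\tau}\omega^l=\frac{p-\mathrm e^{2\mathrm i\tau}\omega^lp^\#}D$$
we get $\|u-\mathrm e^{\mathrm i\tau}\omega^l\|\le100s$, and hence $\|u-(1+\mathrm i\tau)\omega^l\|\le101\tau^2$. The same identity gives
$$u=\mathrm e^{\mathrm i\tau}\omega^l+p-\mathrm e^{2\mathrm i\tau}\omega^lp^\#+R,\qquad R=-\mathrm e^{\mathrm i\tau}p^\#\,(u-\mathrm e^{\mathrm i\tau}\omega^l),$$
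with $\|R\|\le4000s^2\le s/2$.

The term $\omega^lp^\#$ contains only powers greater than $l$. The required conditions therefore read
$$p[j]=b[j]-R[j]\quad(j<l),\qquad y=s+\operatorname{Re}R[l].$$
The right sides define a continuous map of the compact convex set of admissible pairs $(p,y)$ into itself. Brouwer's theorem gives a fixed point. ∎

## B Proof of Lemma 4.1.2

Suppose that $\lambda=\sum_i\lambda_i\delta_{y_i}\ne0$ annihilates $\Pi_n$, where $y_i\in E$ and all $\lambda_i\ne0$. By (F3), at least one $y_i$ is a smooth zero of $B$.

Represent $A$ and $B$ by polynomials on $\mathbb R^3$ of the same degrees. Let $P$ be a polynomial that vanishes at all $y_i$. Let $M(x,y)$ be the matrix whose rows $M_1,M_2,M_3$ are the averages, over the segment from $y$ to $x$, of the gradients of $P$, $B$ and $(|x|^2-1)/2$. Then $M(x,y)(x-y)$ is the vector of the increments of these three functions. Define
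$$TP(x)=\sum_i\lambda_i\det M(x,y_i).$$
The determinant has total degree at most $\deg P+\deg B-1$ in $(x,y)$. Since $\lambda$ annihilates $\Pi_n$,
$$\deg TP\le\deg P+\deg B-n-2.\tag{B.1}$$

Let $x\ne y_i$ be a zero of $B$ on $\mathbb S^2$. Then $M_2$ and $M_3$ are orthogonal to $x-y_i$. So $M_2\times M_3=k_i(x)(x-y_i)$ and
$$\det M(x,y_i)=k_i(x)P(x),$$
where $k_i$ does not depend on $P$ and is continuous away from $y_i$. This has two consequences.

First, $TP(y_j)=\lambda_j\{P,B\}(y_j)$. This vanishes if $y_j$ is singular.

Second, let $y_i$ be smooth. Along the flow line from $y_i$ we have $M_2\times M_3\to x'(0)$, so $\tau k_i(x(\tau))\to1$. Thus, if $P(x(\tau))\sim c\tau^m$ with $m\ge1$, then $TP(x(\tau))\sim\lambda_ic\,\tau^{m-1}$.

By assumption, $A(x(\tau))\sim c_i\tau^{m_i}$ at each smooth $y_i$, with $c_i>0$ and $m_i$ odd. Let $m$ be the least of the $m_i$. Then $A,TA,\dots,T^{m-1}A$ vanish at all $y_i$, so $T^mA$ is defined. By (B.1) and the degree conditions, $T^mA\in\Pi_n$. Since $m+1$ is even,
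$$0=\int T^mA\,d\lambda=\sum_{y_i\text{ smooth},\ m_i=m}c_i\lambda_i^{m+1}>0 .$$
This is a contradiction. ∎
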